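# Secure Mode Distinguishability without Dwell Time for Continuous-Time Analytic Switching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditions for recovering the mode of a switching system under sparse attacks usually compare the modes two at a time, and rely on a dwell time and on a fixed set of attacked devices. We prove that, in continuous time and without noise, neither assumption is needed. The modes are real analytic, and affine in the input and in the actuator attack. Suppose that every two modes can be told apart on arbitrarily short intervals under attacks with fixed supports. Then one explicit input, independent of the system, determines every measurable switching signal almost everywhere, under unbounded sparse attacks whose supports change arbitrarily. The hypothesis is also necessary. We characterize it geometrically, without rank assumptions, and decide it for polynomial modes with algebraic coefficients. We also determine exactly which inputs work for all such systems: none is differentiable on a set of positive measure. With bounded noise, bounded states and actuator attacks of bounded energy, the mode is recovered on every time window, of length a power of the noise level, that contains no switch, state jump or change of attacked actuators.

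## 1. Introduction

The controller of a cyber-physical system often has to infer the operating mode of the plant from data that cross an insecure network. An adversary may falsify some measurements, tamper with some commands, and move from one device to another. The mode need not wait for the estimator either. In power converters and in mechanical systems with contact, switching times can be arbitrarily close and can accumulate.

Our starting point is the work of Fiore, De Santis and Di Benedetto (2017), who introduced secure mode distinguishability for discrete-time linear switching systems. They reduce mode reconstruction to a comparison of pairs of modes under a generic input. The reduction assumes a minimum dwell time, fixed sets of attacked devices and generic actuator attacks, and noise is left as an open direction. We ask whether a pairwise condition can guarantee the recovery of the whole switching signal without these assumptions, and which inputs must then be used.

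Secure state estimation for a single linear system is characterized in Fawzi et al. (2014) and Showkatbakhsh et al. (2019). Chang et al. (2015) let the attacked sensors change, and Shoukry et al. (2015) treat differentially flat systems. Estimators for systems with a hidden mode under attack are designed in Kim et al. (2016), Yong et al. (2017) and Khajenejad and Yong (2020). Without attacks, mode observability of linear systems is studied in Vidal et al. (2003) and De Santis (2011), and Babaali and Pappas (2005) characterize observability of the initial mode in continuous time under arbitrary switching. Unknown inputs are considered in Gómez-Gutiérrez et al. (2012) and, for nonlinear modes, in Tanwani and Liberzon (2010).

For nonlinear systems, the use of generic inputs rests on the theorem of Sussmann (1979): a generic smooth input separates all distinguishable states of an analytic system. Sontag and Wang (2008) show that one smooth input serves all analytic systems. These theorems allow neither an adversary nor hidden switching.

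**Contribution.** We consider continuous-time analytic modes that are affine in the input and in the actuator attack. The attacker knows the entire input in advance. We prove the following.

1. The only obstruction to noise-free reconstruction is the existence of a certain controlled invariant manifold for a pair of modes. If there is none, an explicit dither of arbitrarily small amplitude determines every measurable switching signal almost everywhere, despite moving attacks and unknown state jumps. The same theorem covers the continuous state (Theorem 14).
2. For polynomial modes with algebraic coefficients, the obstruction is decided by a recursion on ideals with $2n+1$ steps, where $n$ is the state dimension (Theorem 9).
3. The inputs that work for every system are exactly those satisfying a roughness condition (Theorem 15). Every smooth input can fail, even for linear modes with one attacked actuator (Section 6). Thus Sussmann's theorem has a counterpart under attack, but not with smooth inputs.
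4. For bounded states and actuator attacks of bounded energy, the same condition is equivalent to a Hölder estimate under process noise, measurement noise and sampling (Theorem 17). This gives a causal estimator that needs no knowledge of the dwell time (Corollary 18).

Some of our tools have a history. The recursion is an algebraic form of the controlled invariance and zero dynamics algorithms (Basile and Marro, 1992; Isidori, 1995); see Zerz and Walcher (2012) for controlled invariant varieties. Alternating differentiation with real radicals, and controlling the loss by the Łojasiewicz inequality, follows the multiplier ideals of Kohn (1979). Our roughness condition is a version, on measurable sets, of the observable functions of Kuksin et al. (2020), who also use Haar series. Lemma 16 is an elementary relative of the deterministic Norris lemma of Hairer and Pillai (2013).

Section 2 states the problem and Section 3 studies the obstruction. Sections 4 and 5 treat the noise-free and noisy cases. Section 6 gives two examples.

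**Notation.** The number of nonzero entries of a vector $v$ is $\|v\|_0$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or Lebesgue measure. The Jacobian of a map $\Phi$ is $\partial\Phi$. The matrix $P_\Delta$ consists of the columns of $P$ indexed by $\Delta$. For $u\in\mathbb R^m$ we put $\bar u=(1,u_1,\dots,u_m)^\top$, with entries numbered from $0$. All intervals have positive length.

## 2. Problem Formulation

Let $Q=\{1,\dots,N\}$ be the set of modes and fix $T>0$. The corrupted switching system is

$$
\dot x=f_q(x)+G_q(x)u+P_q(x)v,\qquad y=h_q(x)+w. \tag{1}
$$

Here $q(t)\in Q$, $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^p$. The maps $f_i,G_i,P_i,h_i$ are real analytic on $\mathbb R^n$. An *input* is a known bounded measurable function $u:[0,T]\to\mathbb R^m$, with $m\ge1$. The actuator attack $v(t)\in\mathbb R^\ell$ and the sensor attack $w(t)\in\mathbb R^p$ satisfy

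$$
\|v(t)\|_0\le\rho,\qquad \|w(t)\|_0\le\sigma, \tag{2}
$$

where $0\le\rho\le\ell$ and $\sigma\ge0$. An attack added to the input corresponds to $P_i=G_i$. An autonomous system corresponds to $G_i=0$.

**Definition 1.** An *execution* on a compact interval $J\subset[0,T]$ is a tuple $(q,x,v,w)$ of measurable functions satisfying (2), such that $x$ is differentiable and satisfies (1) almost everywhere (a.e.). It is *simple* if $q$ is constant, $x$ is absolutely continuous, and $v,w$ are bounded and supported in fixed sets of at most $\rho$ and $\sigma$ indices. Two executions *match* if they have the same input and their outputs agree a.e.

A general execution may have uncountably many switches. Its state may be any function of bounded variation that satisfies (1) a.e., so unknown jumps are allowed.

**Definition 2.** Modes $i$ and $j$ are *instantly distinguishable* if there is an input such that, for every $\tau\in(0,T]$, no simple execution in mode $i$ on $[0,\tau]$ matches a simple execution in mode $j$.

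This definition involves neither switching nor moving attacks, and the input may depend on the pair. It does require separation on arbitrarily short intervals. For linear modes this is the same as separation on a fixed interval (Proposition 10).

**Definition 3.** An input *reconstructs the switching signal* of (1) if any two matching executions, on any interval, satisfy $q=q'$ a.e. It is *universal* if it does so for every system (1)–(2) with $m$ inputs whose distinct modes are all instantly distinguishable.

**Remark 4.** In discrete time, pairwise distinguishability does not imply reconstruction, even without attacks. Take $y=x_3$, with $x^+=(u,0,x_1)$ in mode 1 and $x^+=(0,u,2x_2)$ in mode 2. The two transfer functions differ. Yet, from the zero state, the signals $1,2,1,2,\dots$ and $2,1,2,1,\dots$ both give $y\equiv0$ for every input.

To compare modes $i$ and $j$, fix sets $\Delta,\Delta'\subset\{1,\dots,\ell\}$ of size $\rho$. For $z=(x,x')\in\mathbb R^{2n}$ put

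$$
F=\begin{bmatrix}f_i(x)&G_i(x)\\ f_j(x')&G_j(x')\end{bmatrix},\quad
D=\begin{bmatrix}P_{i,\Delta}(x)&0\\0&P_{j,\Delta'}(x')\end{bmatrix},\quad
H=h_i(x)-h_j(x').
$$

Consider two matching executions. At almost every time at which the modes are $(i,j)$ and the actuator attacks are supported in $\Delta,\Delta'$, they satisfy the augmented system

$$
\dot z=F(z)\bar u+D(z)d,\qquad \|H(z)\|_0\le2\sigma, \tag{3}
$$

where $d\in\mathbb R^{2\rho}$ collects the corresponding entries of $v$ and $v'$.

## 3. Masking manifolds

**Definition 5.** A *masking manifold* of $(i,j)$, of type $(\Delta,\Delta')$, is a nonempty embedded analytic submanifold $M\subset\mathbb R^{2n}$ with the following two properties.

- There is a set $\Gamma$ of at most $2\sigma$ sensors such that $H_a=0$ on $M$ for every $a\notin\Gamma$.
- There is an analytic matrix function $K$ on $M$ such that every column of $F+DK$ is tangent to $M$.

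The manifold need not be closed, and it may be a point.

**Proposition 6.** Let $z_0$ lie on a masking manifold of $(i,j)$. For every input there are $\tau>0$ and matching simple executions in modes $i,j$ on $[0,\tau]$ with $(x(0),x'(0))=z_0$.

*Proof.* The equation $\dot z=(F+DK)(z)\bar u$ has a local solution in $M$ starting at $z_0$. The actuator attacks are given by $d=K(z)\bar u$. Split $\Gamma$ into disjoint sets $\Gamma_1,\Gamma_2$ of size at most $\sigma$. Let $w=-H(z)$ on $\Gamma_1$ and $w'=H(z)$ on $\Gamma_2$, with all other entries zero. Then $y-y'=H+w-w'=0$. $\square$

For the converse we must deal with trajectories that stay where $H$ or $D$ is singular, so we cannot assume constant ranks. We work with ideals instead.

Fix $i,j,\Delta,\Delta'$. Let $\mathcal R$ be the ring of real analytic germs at a point $z_0\in\mathbb R^{2n}$. If the modes are polynomial, $\mathcal R$ may also be $\mathbb R[z]$. Both rings are Noetherian of Krull dimension $2n$. For a finite list $\Psi$ in $\mathcal R$, let $\mathcal I(\Psi)$ be the ideal of all elements that vanish on the real zero set, or zero set germ, of $\Psi$. This ideal is radical.

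Let $\Pi$ be the list, possibly empty, of all products of $2\sigma+1$ entries of $H$ with distinct indices. Its zero set is $\{\|H\|_0\le2\sigma\}$. Define

$$
I_0=\mathcal I(\Pi),\qquad I_{k+1}=\mathcal I\big(\Phi_k,\ \Lambda_k\,\partial\Phi_k\,F\big). \tag{4}
$$

Here $\Phi_k$ is a column of generators of $I_k$, and the rows of $\Lambda_k$ generate the module of row vectors

$$
\{\lambda:\ \text{all entries of }\lambda\,\partial\Phi_k\,D\text{ belong to }I_k\}. \tag{5}
$$

Thus $\Lambda_k$ selects the combinations of differentiated constraints on which the attack has no effect.

**Lemma 7.** Suppose that $g\in\mathcal R\setminus I_k$ and $gI_{k+1}\subset I_k$. Then there is a masking manifold of type $(\Delta,\Delta')$ on which $g$ has no zero. In the case of germs, it can be found in any neighborhood of $z_0$.

*Proof.* Write $I=I_k$ and $\Phi=\Phi_k=(\phi_1,\phi_2,\dots)^\top$, and let $Z=\{\Phi=0\}$. For germs, work in a small neighborhood on which the finitely many identities and inclusions below hold. A minor of order zero equals $1$.

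*Step 1: a smooth part of $Z$.* Let $r$ be the largest order of a minor $\mu$ of $\partial\Phi$ with $g\mu\notin I$. After reordering, $\mu$ is the leading minor. For $b>r$ define a vector field $X_b$ by

$$
X_b\psi=g\,\det\frac{\partial(\phi_1,\dots,\phi_r,\psi)}{\partial(z_1,\dots,z_r,z_b)} .
$$

By maximality of $r$, every $X_b\phi_a$ belongs to $I$. Hence $\Phi$ satisfies a homogeneous linear differential equation along the integral curves of $X_b$, and the flow of $X_b$ preserves $Z$.

The set $Y=\{\phi_1=\dots=\phi_r=0,\ g\mu\ne0\}$ is a manifold of dimension $2n-r$, and the $2n-r$ fields $X_b$ are tangent to it. They are independent there, because their last $2n-r$ coordinates form $g\mu$ times the identity matrix. Composing their flows from a point of $Z\cap Y$ therefore fills a neighborhood of that point in $Y$. So $Z'=Z\cap\{g\mu\neq0\}$ is open in $Y$. Its tangent space is $\ker\partial\Phi$, since

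$$
TZ'\subset\ker\partial\Phi\subset\ker\partial(\phi_1,\dots,\phi_r)=TY=TZ' .
$$

*Step 2: the feedback.* Put $W=\partial\Phi\,D$. Let $s$ be the largest order of a minor $\mu'=\det W_{\mathcal A\mathcal B}$ with $g\mu\mu'\notin I$, where $\mathcal A,\mathcal B$ are its sets of rows and columns. For each row index $a\notin\mathcal A$, define a row $\lambda^a$ over $\mathcal R$ by

$$
\lambda^a\xi=\det\begin{bmatrix}W_{\mathcal A\mathcal B}&\xi_{\mathcal A}\\ W_{a\mathcal B}&\xi_a\end{bmatrix}.
$$

Each entry of $\lambda^aW$ is zero or, up to sign, a minor of order $s+1$. Hence $g\mu\lambda^a$ belongs to the module (5). The entries of $g\mu\lambda^a\partial\Phi F$ therefore lie in $I_{k+1}$, and those of $g^2\mu\lambda^a\partial\Phi F$ lie in $I$.

Let $M=Z\cap\{g\mu\mu'\ne0\}$. This set is open in $Z'$. It is nonempty because $I$ contains every element that vanishes on $Z$. On $M$ we have $\lambda^a\xi=0$ for every column $\xi$ of $\partial\Phi F$. By Schur's formula,

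$$
\xi_a=W_{a\mathcal B}W_{\mathcal A\mathcal B}^{-1}\xi_{\mathcal A}\qquad\text{for all }a\notin\mathcal A .
$$

Let the rows of $K$ indexed by $\mathcal B$ be $-W_{\mathcal A\mathcal B}^{-1}$ times the rows of $\partial\Phi F$ indexed by $\mathcal A$, and let its other rows be zero. Then $\partial\Phi(F+DK)=0$ on $M$, which is the required tangency.

Finally, $\Pi=0$ on $M$. So $M$ is covered by the finitely many closed sets $\{H_a=0\text{ for all }a\notin\Gamma\}$ with $|\Gamma|\le2\sigma$. One of them contains a nonempty open subset of $M$, and that subset is a masking manifold. $\square$

**Proposition 8.** Let $\varphi$ be analytic on $\mathbb R^{2n}$, and polynomial if $\mathcal R=\mathbb R[z]$. If $\varphi$ vanishes on every masking manifold of type $(\Delta,\Delta')$, then $\varphi\in I_{2n+1}$.

*Proof.* Suppose not. Since $I_{2n+1}$ is radical, some prime $\mathfrak p_{2n+1}\supset I_{2n+1}$ does not contain $\varphi$. For $k=2n,\dots,0$ choose a prime $\mathfrak p_k\subset\mathfrak p_{k+1}$ that is minimal over $I_k$. The ring has dimension $2n$, so $\mathfrak p_k=\mathfrak p_{k+1}$ for some $k$. For this $k$ we have $I_{k+1}\subset\mathfrak p_k$.

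Choose $\psi\notin\mathfrak p_k$ that belongs to all other minimal primes of $I_k$, and put $g=\varphi\psi$. Then $g\notin\mathfrak p_k$, so $g\notin I_k$. Moreover, $gI_{k+1}$ lies in every minimal prime of $I_k$, hence in $I_k$. Lemma 7 gives a masking manifold on which $\varphi\ne0$, a contradiction. $\square$

We record the form in which this will be used. Let $\varphi$ vanish on all masking manifolds of $(i,j)$, and fix $\Delta,\Delta'$. Then every point of $\mathbb R^{2n}$ has an open neighborhood $U$ carrying analytic $\Phi_k,\Lambda_k$ such that, on $U$ and for $0\le k\le2n$:

- **(C1)** $\Phi_0=0$ wherever $\Pi=0$;
- **(C2)** $\Lambda_k\partial\Phi_kD=0$ wherever $\Phi_k=0$;
- **(C3)** $\Phi_{k+1}=0$ wherever $\Phi_k=0$ and $\Lambda_k\partial\Phi_kF=0$;
- **(C4)** $\varphi=0$ wherever $\Phi_{2n+1}=0$.

**Theorem 9.** For polynomial modes, the ideal $I_{2n+1}\subset\mathbb R[z]$ consists exactly of the polynomials that vanish on all masking manifolds of type $(\Delta,\Delta')$. In particular, $(i,j)$ has no masking manifold if and only if $1\in I_{2n+1}$ for all $\Delta,\Delta'$. This is decidable if the coefficients are real algebraic numbers.

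*Proof.* One inclusion is Proposition 8. For the other, let $M$ be a masking manifold of the given type. The ideal $I_0$ vanishes on $M$. If $I_k$ does, then $\partial\Phi_k(F+DK)=0$ on $M$. Hence $\Lambda_k\partial\Phi_kF=-\Lambda_k\partial\Phi_kDK=0$ on $M$, and $I_{k+1}$ vanishes on $M$.

Generators of (5) are obtained from a syzygy computation with Gröbner bases. The ideal $\mathcal I(\Psi)$ is the real radical of $(\Psi)$ (Bochnak et al., 1998, Section 4.1), which is computable (Becker and Neuhaus, 1993; Neuhaus, 1998). Both operations commute with the extension from the real algebraic numbers to $\mathbb R$, the first by flatness and the second by the Tarski–Seidenberg principle. $\square$

For linear modes, let $f_i=A_ix$, $G_i=B_i$ and $h_i=C_ix$, with $P_i$ constant. Put $A_{ij}=\operatorname{diag}(A_i,A_j)$ and $B_{ij}=[B_i^\top\ B_j^\top]^\top$. Let $\mathcal V^*$ be the largest subspace $\mathcal V$ on which $H_a=0$ for all $a\notin\Gamma$ and which satisfies $A_{ij}\mathcal V\subset\mathcal V+\operatorname{Im}D$.

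**Proposition 10.** Two linear modes have a masking manifold if and only if

$$
\operatorname{Im}B_{ij}\subset\mathcal V^*+\operatorname{Im}D \tag{6}
$$

for some $\Delta,\Delta'$ and some $\Gamma$ with $|\Gamma|\le2\sigma$. In that case every input admits matching simple executions on all of $[0,T]$.

*Proof.* If (6) holds, then $\mathcal V^*$ is a masking manifold, with the first column of $K$ linear and the others constant. The differential equation in Proposition 6 is then linear, so its solution is global.

Conversely, let $\mathcal V$ be the linear span of a masking manifold $M$. It contains the tangent spaces of $M$. Hence $\mathcal V+\operatorname{Im}D$ contains $\operatorname{Im}B_{ij}$ and every $A_{ij}z$ with $z\in M$. It follows that $\mathcal V\subset\mathcal V^*$ and that (6) holds. $\square$

## 4. Noise-free switching systems

The next definition takes the place of genericity of the input.

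**Definition 11.** An input $u$ is *rough* if the following holds. Whenever $E\subset[0,T]$ is measurable, $a:[0,T]\to\mathbb R^{1\times(m+1)}$ is measurable and differentiable at each point of $E$, and $a\bar u=0$ on $E$, we have $a=0$ a.e. on $E$.

Let $r_\nu(t)=(-1)^{\lfloor2^\nu t\rfloor}$. Consider the sum of square waves

$$
u^*_k(t)=\sum_{\nu\ge1,\ \nu\equiv k\ (\mathrm{mod}\ m)}2^{-\nu/4}\,r_\nu(t),\qquad k=1,\dots,m. \tag{7}
$$

Let $J_\nu$ be a half-open dyadic interval of length $2^{1-\nu}$. The waves of index less than $\nu$ are constant on $J_\nu$. The wave $r_\nu$ takes opposite constant values on its two halves, and later waves have mean zero on each half. Hence the oscillation of $u^*$ on $J_\nu$ is $O(2^{-\nu/4})$. Moreover, for every constant row $b$ and for the index $k\in\{1,\dots,m\}$ congruent to $\nu$,

$$
\frac1{|J_\nu|}\int_{J_\nu}r_\nu\,b\,\bar u^*\,dt=2^{-\nu/4}\,b_k. \tag{8}
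$$

**Lemma 12.** If $u^\circ$ is an input that is differentiable a.e. and $\kappa>0$, then $u=u^\circ+\kappa u^*$ is rough.

*Proof.* We have $a\bar u=\tilde a\bar u^*$, where

$$
\tilde a=\Big(a_0+\sum_{k\ge1}a_ku_k^\circ,\ \kappa a_1,\dots,\kappa a_m\Big). \tag{9}
$$

So it suffices to treat $u=u^*$. Let $t\in E\cap(0,T)$ be a density point of $E$. Put $b=a(t)$ and take $J_\nu\ni t$ with $\nu$ large.

Since $b\bar u^*(t)=0$, we have $b\bar u^*=O(2^{-\nu/4})$ on $J_\nu$. On $J_\nu\cap E$ we have the better bound $b\bar u^*=(b-a)\bar u^*=O(2^{-\nu})$, because $a$ is differentiable at $t$. By (8),

$$
|b_k|\le O(2^{-3\nu/4})+O\big(|J_\nu\setminus E|/|J_\nu|\big).
$$

Letting $\nu\to\infty$ in each residue class gives $b_1=\dots=b_m=0$, and then $b_0=0$. Almost every point of $E$ is a density point. $\square$

**Proposition 13.** Let $\varphi$ be analytic and vanish on all masking manifolds of $(i,j)$. For any two matching executions with a rough input, $\varphi(x(t),x'(t))=0$ at almost every $t$ with $(q(t),q'(t))=(i,j)$.

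*Proof.* Fix $\Delta,\Delta'$ and an open set $U$ satisfying (C1)–(C4). Let $E$ be the set of interior times at which the modes are $(i,j)$, the actuator attacks are supported in $\Delta,\Delta'$, the state $z$ is differentiable and lies in $U$, and (3) holds. Countably many such sets cover almost all the times in question.

We prove by induction that $\Phi_k(z)=0$ a.e. on $E$. The case $k=0$ is (C1). Assume the claim for $k$. The set of $t\in E$ with $\Phi_k(z(t))=0$ has only countably many isolated points. At each of its other points the derivative of $\Phi_k\circ z$ exists and must be zero. Therefore

$$
\partial\Phi_k(z)\big(F(z)\bar u+D(z)d\big)=0\quad\text{a.e. on }E.
$$

Multiply by a row $\lambda$ of $\Lambda_k$. By (C2) the attack drops out, whatever its size. What remains is $a\bar u=0$ a.e. on $E$, where $a(t)=(\lambda\,\partial\Phi_kF)(z(t))$. Extend $a$ by zero where it is undefined. It is measurable, and it is differentiable at each point of $E$ because $U$ is open.

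Roughness gives $a=0$ a.e. on $E$. Now (C3) completes the induction, and (C4) gives the result. $\square$

**Theorem 14.** Let $(i,j)\in Q\times Q$ and let $\varphi:\mathbb R^{2n}\to\mathbb R$ be analytic. The following are equivalent.

- **(a)** $\varphi$ vanishes on every masking manifold of $(i,j)$.
- **(b)** For some input, $\varphi(x(0),x'(0))=0$ for all matching simple executions in modes $i,j$ on all intervals $[0,\tau]$.
- **(c)** For every rough input and all matching executions, $\varphi(x(t),x'(t))=0$ at almost every $t$ with $(q(t),q'(t))=(i,j)$.

In particular, the following are equivalent for system (1)–(2).

1. No pair of distinct modes has a masking manifold.
2. Every two distinct modes are instantly distinguishable.
3. Some input reconstructs the switching signal.
4. Every rough input, and in particular (7), reconstructs the switching signal.

*Proof.* Proposition 13 gives (a)⇒(c). Rough inputs exist and simple executions have continuous states, so (c)⇒(b). Proposition 6 gives (b)⇒(a). Taking $\varphi\equiv1$ for all $i\ne j$ shows that 1, 2 and 4 are equivalent. Finally, 4⇒3⇒2. $\square$

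With $i=j$ and $\varphi=|x-x'|^2$, the theorem also treats the continuous state. The whole hybrid state is determined a.e. exactly when, in addition to 1, all masking manifolds of the pairs $(i,i)$ lie in the diagonal. For autonomous systems, the choice $\varphi=|z|^2$ allows the usual exception at the origin.

We now show that the condition on the input cannot be weakened.

**Theorem 15.** An input is universal if and only if it is rough. No universal input is differentiable on a set of positive measure.

*Proof.* Rough inputs are universal by Theorem 14. Suppose that $u$ is not rough, and let $a,E$ violate Definition 11. If $a\bar u=0$ and $a\ne0$, then $a_k\ne0$ for some $k\ge1$. After shrinking $E$ and relabeling the inputs, we may assume that $|E|>0$ and $a_m\ne0$ on $E$. The function $b=(a_0,\dots,a_{m-1})/a_m$ is differentiable at each point of $E$. Hence $E$ is the union, over integers $c\ge1$, of the sets

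$$
\{t\in E:\ |b(t')-b(t)|\le c|t'-t|\ \text{ for all }t'\in E\text{ with }|t'-t|<1/c\}.
$$

Cut these sets into pieces of diameter less than $1/c$. The function $b$ is Lipschitz on each piece, and some piece has positive outer measure. Extend $b$ from that piece to a Lipschitz function $\tilde b$ on $[0,T]$. The measurable set

$$
\tilde E=\Big\{t:\ u_m+\sum_{k=0}^{m-1}\tilde b_k\bar u_k=0\Big\}
$$

then has positive measure.

Consider the system with state $(\xi,\eta_0,\dots,\eta_{m-1})$, with $\ell=\rho=m$ and $\sigma=0$, given by $y=\xi$, $\dot\eta=v$ and

$$
\dot\xi=u_m+\sum_{k=0}^{m-1}\eta_k\bar u_k\ \text{ in mode 1},\qquad \dot\xi=0\ \text{ in mode 2}.
$$

On a masking manifold of $(1,2)$ we would have $\partial H(F+DK)=0$. But $\partial H\,D=0$, and the last entry of $\partial H\,F$ is $1$. So the two modes are instantly distinguishable.

Nevertheless, the trajectory $\xi=0$, $\eta=\tilde b$ is produced by the signal $q'\equiv2$, and also by the signal equal to $1$ on $\tilde E$ and to $2$ elsewhere. Thus $u$ is not universal.

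For the last assertion, take $a=(-u_1,1,0,\dots,0)$ in Definition 11. $\square$

## 5. Noisy switching systems

In this section the input is $u=u^\circ+\kappa u^*$, with $u^\circ$ Lipschitz and $\kappa>0$ fixed. Let $X\subset\mathbb R^n$ be compact and let $0<\varepsilon\le1\le L$.

A *noisy trajectory* of mode $i$ on a compact interval $J$ is an absolutely continuous function $x:J\to X$ such that

$$
\dot x=f_i(x)+G_i(x)u+P_i(x)v+e,\qquad\|v\|_{L^2(J)}\le L,\qquad\|e\|_{L^2(J)}\le\varepsilon,
$$

where $v$ is supported in a fixed set of $\rho$ indices.

The *data* are values $y(t)$ at the times of a set $\mathcal T\subset J$, where every point of $J$ is within $\varepsilon$ of $\mathcal T$. The trajectory *explains* the data if, at each $t\in\mathcal T$, at most $\sigma$ entries of $y(t)-h_i(x(t))$ exceed $\varepsilon$ in modulus. Sensor attacks are thus still unbounded, and they may move at every sample.

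**Lemma 16.** Let $a:J\to\mathbb R^{1\times(m+1)}$ satisfy $|a(t)-a(t')|\le A|t-t'|^{1/2}$. Suppose that the integral of $a\bar u^*$ over every subinterval of $J$ has modulus at most $S$. Then, for $0<\eta\le\min(1,|J|)$,

$$
\sup_J|a|\le C\big(S\eta^{-5/4}+A\eta^{1/4}\big),
$$

where $C$ depends only on $m$.

*Proof.* Fix $t\in J$ and an interval $J'\subset J$ of length $\eta$ containing $t$. Given $k\in\{1,\dots,m\}$, choose $\nu\equiv k\pmod m$ with $2^{-m-1}\eta<2^{1-\nu}\le\eta/2$. Then $J'$ contains a dyadic interval $J_\nu$. Apply (8) with $b=a(t)$, and replace $b$ by $a$ under the integral. Since $r_\nu$ is constant on each half of $J_\nu$,

$$
|J_\nu|\,2^{-\nu/4}|a_k(t)|\le2S+CA\eta^{1/2}|J_\nu| .
$$

This gives the bound for $a_k(t)$. Integrating $a(t)\bar u^*$ over $J'$ gives

$$
|a_0(t)|\le S/\eta+CA\eta^{1/2}+C\max_{k\ge1}|a_k(t)|,
$$

which completes the proof. $\square$

We also use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). Let $\Theta,\Psi$ be analytic maps near a closed ball, and suppose that $\Theta=0$ at every point of the ball where $\Psi=0$. Then $|\Theta|\le C|\Psi|^\gamma$ on the ball, for some $C,\gamma>0$.

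**Theorem 17.** Conditions (a)–(c) of Theorem 14 are equivalent to the following.

- **(d)** For every compact $X$ there are $C,\alpha>0$, independent of $\varepsilon$, $L$ and $J$, with this property. If noisy trajectories $x,x'$ of modes $i,j$ explain the same data on an interval $J$ of length $\delta\le1$, then

$$
\sup_{t\in J}|\varphi(x(t),x'(t))|\le\frac{CL\,\varepsilon^\alpha}{\delta}. \tag{10}
$$

*Proof.* Applying (d) to matching simple executions and letting $\varepsilon\to0$ gives (b).

Assume (a), and fix one of the finitely many pairs $\Delta,\Delta'$. Call a quantity *small* if its modulus is at most $C(L/\delta)^\beta\varepsilon^\alpha$, for positive constants $C,\alpha,\beta$ that depend only on the system, $u$, $X$ and $\varphi$. Smallness is preserved by sums, by positive powers and by multiplication by powers of $L/\delta$.

The pair $z=(x,x')$ satisfies $\dot z=F\bar u+Dd+\hat e$, with $\|d\|_{L^2}\le2L$ and $\|\hat e\|_{L^2}\le2\varepsilon$. Hence, for a constant $c_0$,

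$$
\|\dot z\|_{L^2(J)}\le c_0L,\qquad|z(t)-z(t')|\le c_0L|t-t'|^{1/2}. \tag{11}
$$

At a time in $\mathcal T$, at most $2\sigma$ entries of $H(z)$ exceed $2\varepsilon$ in modulus, so $|\Pi(z)|\le C\varepsilon$. By (11), $|\Pi(z)|\le CL\varepsilon^{1/2}$ on all of $J$.

*Localization.* Cover $X\times X$ by finitely many balls, such that each closed concentric ball of twice the radius lies in a set $U$ satisfying (C1)–(C4). Let $r_0$ be the smallest radius. By (11), each time in $J$ belongs to an interval $J'\subset J$ of length

$$
\delta'=\min\{\delta,\ r_0^2/(c_0L)^2\}
$$

on which $z$ stays in one of the doubled balls. Note that $1/\delta'\le C(L/\delta)^2$. We apply the Łojasiewicz inequality on that ball.

*Induction.* We show that $\Phi_k(z)$ is small on $J'$ for every $k\le2n+1$. For $k=0$ this follows from (C1) and the Łojasiewicz inequality.

Assume it for $k$. Let $\lambda$ be a row of $\Lambda_k$, and put $a=(\lambda\,\partial\Phi_kF)(z)$. Then

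$$
a\bar u=\frac{d}{dt}\big[\lambda(z)\Phi_k(z)\big]-\Big[\frac d{dt}\lambda(z)\Big]\Phi_k(z)-(\lambda\,\partial\Phi_kD)(z)\,d-(\lambda\,\partial\Phi_k)(z)\,\hat e .
$$

Each term on the right has a small integral over every subinterval of $J'$:

- The first two do by the induction hypothesis and (11).
- For the third, $(\lambda\,\partial\Phi_kD)(z)$ is small by (C2) and the Łojasiewicz inequality, and $\|d\|_{L^1}\le2L$.
- The integral of the fourth is at most $C\varepsilon$ in modulus.

Write $a\bar u=\tilde a\bar u^*$ as in (9), so that $|a|\le C|\tilde a|$. Lemma 16 applies to $\tilde a$ with $A=CL$ and $S=C(L/\delta)^\beta\varepsilon^\alpha$. The choice $\eta=\delta'\varepsilon^{2\alpha/5}$ gives

$$
\sup_{J'}|a|\le C(L/\delta)^{\beta+5/2}\varepsilon^{\alpha/2}+CL\varepsilon^{\alpha/10}.
$$

So $(\Lambda_k\partial\Phi_kF)(z)$ is small. By (C3) and the Łojasiewicz inequality, so is $\Phi_{k+1}(z)$.

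*Conclusion.* By (C4) and the Łojasiewicz inequality, $\varphi(z)$ is small on $J$, and we may take $\beta\ge1$. The function $\varphi$ is also bounded on $X\times X$. Since $\min(1,s)\le s^{1/\beta}$ for $s\ge0$, we obtain (10) with exponent $\alpha/\beta$. $\square$

Assume now that every two distinct modes are instantly distinguishable. Choose $C\ge1$ and $\alpha\le1$ such that (10) holds with $\varphi\equiv1$ for all $i\ne j$. Suppose that

$$
\delta=2CL\varepsilon^\alpha\le\min(1,T).
$$

Sample the output with period at most $\varepsilon$. At time $t\ge\delta$, let the estimate $\hat q(t)$ be any mode that has a noisy trajectory explaining the samples in $[t-\delta,t]$. If there is none, choose $\hat q(t)$ arbitrarily.

**Corollary 18.** Suppose that the state of the plant stays in $X$, and that its attacks and noises satisfy the bounds above on $[0,T]$. Let $\mathcal E\subset[0,T]$ be a closed set such that, on every compact interval disjoint from $\mathcal E$, the mode is constant, the state is absolutely continuous and the set of attacked actuators is fixed. Then $\hat q(t)=q(t)$ whenever $t\ge\delta$ and $[t-\delta,t]\cap\mathcal E=\emptyset$.

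If $\mathcal E$ has $N_e$ points, the errors lie in a set of measure at most $2C(N_e+1)L\varepsilon^\alpha$. If $\mathcal E$ is any fixed closed null set and $L$ is fixed, they lie in a set whose measure tends to zero with $\varepsilon$.

*Proof.* On such a window the true mode explains the data. If a second mode did too, (10) would give $1\le1/2$. The errors therefore lie in $[0,\delta]\cup(\mathcal E+[0,\delta])$. The measure of this set is at most $(N_e+1)\delta$ in the first case, and tends to $|\mathcal E|=0$ in the second. $\square$

The input can be implemented digitally. Truncating (7) at $\nu\le\nu_0$ gives a piecewise constant dither. The truncation error is $O(2^{-\nu_0/4})$ and can be counted as process noise.

## 6. Examples

**Every smooth input can fail.** Let $\xi,\eta\in\mathbb R^2$ and $y=\xi$, with $\rho=1$ and $\sigma=0$. Consider a planar vehicle that is commanded either in velocity or in force:

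$$
\text{mode 1: }\ \dot\xi=u+v,\ \ \dot\eta=0;\qquad\text{mode 2: }\ \dot\xi=\eta,\ \ \dot\eta=u+v .
$$

The last two columns of $\partial H\,F$ form the identity matrix, whereas $\partial H\,D$ has rank one. So there is no masking manifold, and every rough input reconstructs the switching signal.

Now let $u$ be any Lipschitz input. Attack the first actuator in mode 1 with $v_1=\int_0^tu_1\,dt'-u_1$. Attack the second actuator in mode 2 with $v_2'=\dot u_2-u_2$, and take $\eta'(0)=(0,u_2(0))$. Both modes give $\dot y=(\int_0^tu_1\,dt',\ u_2)$. From equal initial positions, the mode is hidden on all of $[0,T]$.

The same example shows that the bound $L$ in Section 5 is needed. For an arbitrary input, let $\tilde u_2$ be the moving average of $u_2$ over length $\varepsilon$. Use $v_2'=\dot{\tilde u}_2-u_2$ and $\eta_2'(0)=\tilde u_2(0)$. This attack has size $O(1/\varepsilon)$, the states remain bounded, and the two outputs differ by $O(\varepsilon)$.

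**The boost converter.** We take the three-mode converter of Fiore et al. (2017) before discretization, with $\sigma=1$ and $\rho=0$. For $\rho=0$, inclusion (6) says that the two modes have the same transfer function at every sensor outside $\Gamma$. So two modes are instantly distinguishable exactly when they differ at $2\sigma+1$ sensors or more.

Let $R_0,L_0,C_0$ be the resistance, inductance and capacitance, and put $\chi=s^2+s/(R_0C_0)+1/(L_0C_0)$. The transfer functions are as follows.

| Mode | Sensors 1 and 2 | Sensor 3 |
|---|---|---|
| 1 | $\big(s+1/(R_0C_0)\big)/(L_0\chi)$ | $s/(L_0C_0\chi)$ |
| 2 | $0$ | $1/(L_0C_0s)$ |
| 3 | $0$ | $0$ |

The pairs $(1,2)$ and $(1,3)$ are instantly distinguishable, and the pair $(2,3)$ is not. By Theorem 14, a rough input determines the set of times spent in mode 1 up to a null set.

Suppose that sensors 1 and 2 read the inductor current in mode 2, as they do in the other modes. Their entry for mode 2 becomes $1/(L_0s)$. The entire switching signal is then determined a.e., however fast the converter commutes and however often the attacker changes sensor.

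## 7. Conclusions

For continuous-time analytic systems of the form (1), instant pairwise distinguishability under fixed attacks is necessary and sufficient for reconstructing every measurable switching signal under moving attacks. The condition has a geometric form, which is decidable for polynomial modes with algebraic coefficients. The universal inputs are exactly the rough ones.

With bounded states and bounded attack energy, the reconstruction is Hölder stable between switches, jumps and changes of the attacked actuators. We have not optimized the exponent in (10), and we make no claim of computational efficiency for the test or for the estimator. These two questions remain open, as does a characterization for nonlinear modes that can be separated only after a positive minimum time.

## References

Babaali, M. and Pappas, G.J. (2005). Observability of switched linear systems in continuous time. *Hybrid Systems: Computation and Control*, LNCS 3414, 103–117.

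Basile, G. and Marro, G. (1992). *Controlled and Conditioned Invariants in Linear System Theory*. Prentice Hall.

Becker, E. and Neuhaus, R. (1993). Computation of real radicals of polynomial ideals. *Computational Algebraic Geometry*, Progress in Mathematics 109.

Bierstone, E. and Milman, P.D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 5–42.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chang, Y.H., Hu, Q. and Tomlin, C.J. (2015). Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks. arXiv:1512.03853.

De Santis, E. (2011). On location observability notions for switching systems. *Systems & Control Letters*, 60, 807–814.

Fawzi, H., Tabuada, P. and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 59. arXiv:1205.5073.

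Fiore, G., De Santis, E. and Di Benedetto, M.D. (2017). Secure mode distinguishability for switching systems subject to sparse attacks. *IFAC World Congress*. arXiv:1704.02737.

Gómez-Gutiérrez, D., Ramírez-Treviño, A., Ruiz-León, J. and Di Gennaro, S. (2012). On the observability of continuous-time switched linear systems under partially unknown inputs. *IEEE Trans. Automatic Control*, 57.

Hairer, M. and Pillai, N.S. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Annals of Probability*, 41, 2544–2598.

Isidori, A. (1995). *Nonlinear Control Systems*, 3rd edition. Springer.

Khajenejad, M. and Yong, S.Z. (2020). Simultaneous mode, input and state set-valued observers with applications to resilient estimation against sparse attacks. arXiv:2001.07370.

Kim, H., Guo, P., Zhu, M. and Liu, P. (2016). Attack-resilient estimation of switched nonlinear stochastic cyber-physical systems. arXiv:1609.03600.

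Kohn, J.J. (1979). Subellipticity of the $\bar\partial$-Neumann problem on pseudo-convex domains: sufficient conditions. *Acta Mathematica*, 142, 79–122.

Kuksin, S., Nersesyan, V. and Shirikyan, A. (2020). Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. *Geometric and Functional Analysis*, 30. arXiv:1802.03250.

Neuhaus, R. (1998). Computation of real radicals of polynomial ideals II. *J. Pure and Applied Algebra*, 124, 261–280.

Shoukry, Y., Nuzzo, P., Bezzo, N., Sangiovanni-Vincentelli, A.L., Seshia, S.A. and Tabuada, P. (2015). Secure state reconstruction in differentially flat systems under sensor attacks using satisfiability modulo theory solving. *IEEE Conference on Decision and Control*.

Showkatbakhsh, M., Shoukry, Y., Diggavi, S. and Tabuada, P. (2019). Securing state estimation under sensor and actuator attacks: theory and design. arXiv:1904.01869.

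Sontag, E.D. and Wang, Y. (2008). Uniformly universal inputs. *Analysis and Design of Nonlinear Control Systems*. Springer.

Sussmann, H.J. (1979). Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12, 371–393.

Tanwani, A. and Liberzon, D. (2010). Invertibility of switched nonlinear systems. *Automatica*, 46.

Vidal, R., Chiuso, A., Soatto, S. and Sastry, S. (2003). Observability of linear hybrid systems. *Hybrid Systems: Computation and Control*, LNCS 2623.

Yong, S.Z., Zhu, M. and Frazzoli, E. (2017). Switching and data injection attacks on stochastic cyber-physical systems: modeling, resilient estimation and attack mitigation. arXiv:1707.07112.

Zerz, E. and Walcher, S. (2012). Controlled invariant hypersurfaces of polynomial control systems. *Qualitative Theory of Dynamical Systems*, 11.
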